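\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\res}{\mathit{res}}

\title{Packing Sporadic Real-Time Tasks with Restricted Migration:\\
A Constant Factor More Processors Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real-time system that is hard to schedule can be given faster processors or more processors. For sporadic tasks, simple policies are known to succeed with a constant speed-up. This paper asks what is needed to lose only a constant factor in the number of processors, with no speed-up. Consider $N$ independent sporadic tasks with arbitrary deadlines. Let $m^*$ be the number of identical processors required by a preemptive scheduler that knows all future releases and migrates jobs freely. From the task parameters we compute, in polynomial time, a number $M\le 566\,m^*$ and an online dispatcher that meets all deadlines on $M$ processors. The dispatcher binds each job to one processor at its release, and each processor uses preemptive fixed task priorities. Different jobs of a task may use different processors. For job sequences that do not come from a known task set, it is known that no deterministic online algorithm without migration has a bound in terms of the optimum alone. We also show that the dispatcher must react to the releases of other tasks. There are constrained-deadline task sets with $m^*\le 2$ that require $N$ processors under partitioned scheduling, and also under every deterministic dispatcher that places the jobs of a task by looking only at the releases of that task.
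\end{abstract}

\section{Introduction}
\label{sec:intro}

Recurrent work in a real-time system is commonly described by sporadic tasks~\cite{Mok}. A task $\tau_i$ releases \emph{jobs} at times that are not known in advance but are at least $T_i$ apart. Each job needs up to $C_i$ units of execution within $D_i$ time units of its release. Deadlines are called \emph{implicit} if $D_i=T_i$ for all tasks, \emph{constrained} if $D_i\le T_i$ for all tasks, and \emph{arbitrary} in general.

Multiprocessor policies differ in how much movement they permit. \emph{Partitioned scheduling} keeps each task on one processor. \emph{Global scheduling} lets a preempted job resume anywhere. Between them lies \emph{restricted migration}~\cite{BC03}, in which a job stays on one processor but the next job of the same task may go elsewhere. No partly executed job is ever moved, and each processor runs an ordinary uniprocessor scheduler.

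Feasibility is co$\mathcal{NP}$-hard even on one processor~\cite{ER10}, so policies are usually compared by the extra resources they need. For extra speed, constant bounds are known in all three models. Deadline-monotonic partitioning has a speed-up factor of at most $3$~\cite{CC11}. Global earliest-deadline-first (EDF) scheduling needs speed at most $2$~\cite{PSTW}, and there is a corresponding polynomial-time test for speed $2+\epsilon$~\cite{BMS12}. Speed $3+2\sqrt2$ suffices for an online algorithm that never migrates a job~\cite{CLT05}.

Extra processors are a weaker resource, because a job that can hardly wait cannot use two of them. Chen, Bansal, Chakraborty, and von der Br\"uggen~\cite{CBCB} studied the \emph{multiprocessor partitioned packing problem}, which asks for a task partition on as few unit-speed processors as possible. They gave a $2\lambda$-approximation and an asymptotic $\frac{2}{1-\gamma}$-approximation, where $\lambda=\max_i\max\{T_i/D_i,1\}$ and $\gamma=\max_i C_i/\min\{T_i,D_i\}$. Both factors can be arbitrarily large. The difficult tasks are those that are released rarely and then need almost their whole window. That paper ends by pointing to the work on \emph{online machine minimization}, and observes that this work neither uses the recurrence of tasks nor keeps them on their processors.

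In online machine minimization, posed by Phillips et al.~\cite{PSTW}, arbitrary jobs arrive over time and are feasible offline on $m$ processors. With migration, the best published bound we know is $O(m\log\log m)$ processors, by Im et al.~\cite{IMPS}. Without migration, Chen, Megow, and Schewior~\cite{CMS16} proved that no deterministic online algorithm can bound its number of processors by any function of $m$. For \emph{laminar} instances, where any two job windows are nested or disjoint, they obtained $O(m)$ processors with migration~\cite{CMS18} and $O(m\log m)$ without~\cite{CMS16}. The jobs of sporadic tasks need not be laminar. Offline, migration can be removed with $6m-5$ processors~\cite{KP01}, and Megow and Zondervan~\cite{MZ26} recently reached the optimal bound $2m-1$. These offline constructions need all release times in advance and, as noted in~\cite{MZ26}, give no guarantee for task partitioning.

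These results leave open whether every sporadic task set can be run on a constant multiple of the necessary number of processors without moving jobs. Table~\ref{tab:summary} shows the earlier bounds together with ours.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
& online, jobs migrate & online, jobs do not migrate & task partition\\
\hline
arbitrary jobs & $O(m\log\log m)$ \cite{IMPS} & unbounded in $m$ \cite{CMS16} & --\\
\hline
laminar jobs & $O(m)$ \cite{CMS18} & $O(m\log m)$ \cite{CMS16} & --\\
\hline
$N$ known sporadic tasks & $566\,m$ $^\sharp$ & $566\,m$ $^\sharp$ & $N$, even for $m=2$ $^\sharp$\\
\hline
\end{tabular}
\caption{Worst-case bounds on the number of unit-speed processors for deterministic preemptive scheduling of a workload that is feasible offline, with migration, on $m$ processors. Entries with $^\sharp$ are proved here.}
\label{tab:summary}
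\end{table}

\medskip\noindent{\bf Our Contributions}
Let $m^*$ be the number of identical processors that a clairvoyant global scheduler needs for a given set of independent sporadic tasks with arbitrary deadlines. Our main result, Theorem~\ref{thm:main}, is a polynomial-time algorithm that allocates at most $566\,m^*$ processors, together with an online dispatcher that meets all deadlines on them. Jobs never migrate, and the processors use preemptive fixed task priorities. The factor is independent of $\lambda$, $\gamma$, and $N$. Thus the impossibility result of~\cite{CMS16} disappears once the jobs come from sporadic tasks with known parameters.

Section~\ref{sec:reduction} partitions the easy tasks and embeds the windows of the remaining jobs in nested intervals. Section~\ref{sec:load} bounds the load of the enlarged instance. Both the enlargement and the later reservation of processors depend on the sporadic model: a job that occurs at one time could occur at any other time, and we know in advance which jobs can occur. Section~\ref{sec:dispatcher} presents the dispatcher. It adopts from~\cite{CMS16,CMS18} the idea of dividing the laxity of a job into accounts. There, an account decides whether a job waits or shares its processor. Here, it only decides whether the processor moves one step closer to accepting another short job. This spreads the cost of each placement over many releases and avoids a logarithmic loss.

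Section~\ref{sec:limits} shows that simpler policies cannot give such a bound. For some constrained-deadline task sets with $m^*\le2$, even an optimal task partition uses $N$ processors. The same holds for every deterministic dispatcher that treats each task in isolation. For other task sets with $m^*\le2$, every global fixed-priority order needs more than $N/2$ processors.

\section{System Model}
\label{sec:model}

\subsection{Task and Platform Model}

The input is a set ${\bf T}=\{\tau_1,\dots,\tau_N\}$ of independent tasks $\tau_i=(C_i,T_i,D_i)$ with positive rational parameters. We write
\[
u_i=C_i/T_i,\qquad L_i=D_i-C_i,\qquad D_i'=\min\{D_i,T_i\},
\]
and call $u_i$ the \emph{utilization} and $L_i$ the \emph{laxity}. As in~\cite{CBCB}, we assume $C_i\le D_i'$. Tasks are indexed by non-decreasing $D_i'$. In our schedules, a smaller index means a higher priority. For constrained deadlines this is the deadline-monotonic order.

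A job $J$ of $\tau_i$ released at a real time $r_J\ge0$ has the \emph{window} $W_J=[r_J,r_J+D_i)$ and the laxity $L_J=L_i$. A job sequence is \emph{legal} if the releases of each $\tau_i$ are at least $T_i$ apart. Only finitely many jobs are released before any given deadline, so we consider finite sequences. Processors are identical and have unit speed. Preemption is free, and a job runs on at most one processor at a time.

\subsection{Problem Definition}

Let $m^*$ be the least $m$ such that every legal sequence has a schedule on $m$ processors that meets all deadlines. This schedule may depend on the entire sequence and may migrate jobs. It may even run two jobs of one task in parallel, which our schedules never do. In particular, $m^*$ is at most the optimum of the partitioned packing problem.

\begin{definition}
An \emph{online dispatcher} assigns each job irrevocably to one processor at its release, using only ${\bf T}$ and the releases so far. The \emph{restricted-migration packing problem} asks for a smallest number $M$ of processors, an online dispatcher, and a policy for each processor, such that all deadlines are met for every legal sequence.
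\end{definition}

\subsection{A Necessary Condition}

Throughout, $I$ denotes a finite union of intervals, $|I|$ its length, and $x^+=\max\{x,0\}$. A job that needs its full execution time must run for at least $|I\cap W_J|-L_J$ time units during $I$. Hence every legal sequence satisfies
\begin{equation}
\label{eq:necessary}
\sum_J\bigl(|I\cap W_J|-L_J\bigr)^+\le m^*|I|\qquad\text{for all }I.
\end{equation}
This is the contribution bound used in~\cite{CMS18}. Releasing all tasks periodically for a long time also shows that $\sum_i u_i\le m^*$.

\section{Reduction to Tight Tasks and Nested Intervals}
\label{sec:reduction}

We call a task $\tau_i$
\begin{itemize}
\item \emph{loose} if $C_i\le\frac34D_i'$,
\item \emph{heavy} if $C_i>\frac34D_i'$ and $T_i<12D_i$, and
\item \emph{tight} if $C_i>\frac34D_i'$ and $T_i\ge12D_i$.
\end{itemize}
The first two kinds can be partitioned. We use the test of Fisher, Baruah, and Baker~\cite{FBB06}, with a count similar to that in~\cite[Section~4]{CBCB}.

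\begin{lemma}
\label{lem:easy}
The loose and heavy tasks can be partitioned in polynomial time onto at most $20m^*$ processors so that, under fixed priorities, each job of such a task $\tau_i$ finishes within $D_i'$ of its release.
\end{lemma}
\begin{proof}
Let $U_\ell$ and $U_h$ be the total utilizations of the loose and the heavy tasks. A heavy task has $u_i>\frac1{16}$. We give each its own processor, which takes at most $16U_h$ processors.

Take the loose tasks in index order. Put $\tau_i$ on a processor whose current set ${\bf T}_p$ of loose tasks satisfies
\[
C_i+\sum_{\tau_j\in{\bf T}_p}(C_j+u_jD_i')\le D_i',
\]
and open a new processor if there is none. The condition implies $C_i+\sum_{\tau_j\in{\bf T}_p}\lceil D_i'/T_j\rceil C_j\le D_i'$. Since $D_i'\le T_i$, the critical-instant theorem~\cite{LL73} bounds the response time of $\tau_i$ by $D_i'$.

Suppose that $\tau_i$ opens the last of $M_\ell\ge2$ processors. Summing the violated conditions gives
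\[
\tfrac14(M_\ell-1)D_i'<\sum_{\text{loose }\tau_j,\ j<i}C_j+U_\ell D_i'.
\]
The tasks in this sum with $D_j\le T_j$ contribute at most $m^*D_i'$, because their jobs can all be released at time $0$ and are then due by time $D_i'$. Every other task in the sum has $C_j=u_jT_j\le u_jD_i'$. Therefore $M_\ell<1+4m^*+8U_\ell$, which also holds if $M_\ell\le1$. As $U_\ell+U_h\le m^*$, the total is less than $1+20m^*$.
\end{proof}

Until Theorem~\ref{thm:main}, we consider only the tight tasks. We assume that there are some and rename them $\tau_1,\dots,\tau_n$ in the same order. Powers of two may have negative exponents. Let $s_i$, the \emph{size} of $\tau_i$, be the smallest power of two that is at least $3D_i$. Let $P_i$ be the largest power of two that is at most $T_i$, and let $H=\max_iP_i$. Then $s_1\le\dots\le s_n$ and, since $L_i<D_i/4$,
\begin{equation}
\label{eq:rounding}
3D_i\le s_i<6D_i\le T_i/2<P_i\le T_i,\qquad 6L_i\le s_i/2,\qquad C_i\le s_i/3.
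\end{equation}
A job $J$ of $\tau_i$ has size $s_J=s_i$.

We now apply the well-known one-third shift of the dyadic grid. For $g\in\{0,1\}$, the \emph{cells} of grid $g$ are the intervals $[ks-gH/3,\,(k+1)s-gH/3)$, where $k$ is an integer and $s\le H$ is a power of two. Two cells of one grid are nested or disjoint.

\begin{lemma}
\label{lem:grids}
The window of every job $J$ of a tight task lies in a cell of length $s_J$ of one of the two grids.
\end{lemma}
\begin{proof}
The integer $H/s_J$ is not divisible by $3$. So, among cells of length $s_J$, an endpoint in grid $0$ and an endpoint in grid $1$ are at least $s_J/3$ apart. The interior of $W_J$ is an open interval of length at most $s_J/3$, and thus cannot contain endpoints from both grids.
\end{proof}

We use a separate \emph{pool} of processors for each grid. A job goes to pool $0$ if its window lies in a cell of length $s_J$ of grid $0$, and to pool $1$ otherwise. That cell is denoted by $Q_J$. The pools work independently and in the same way. We therefore fix one pool, ignore the jobs of the other, and shift time so that the cells are $[ks,(k+1)s)$. Cells of length $P_i$ are called the \emph{blocks} of $\tau_i$.

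\section{The Synchronous Load}
\label{sec:load}

A \emph{family} is a finite set of jobs, each given by a task $\tau_i$ and a cell of length $s_i$, such that every block of $\tau_i$ contains the cell of at most one job of $\tau_i$. The jobs of the pool form a family, because $r_J\in Q_J$ and $P_i\le T_i$. For a family $\mathcal J$, define
\[
\Delta(\mathcal J,I)=\sum_{J\in\mathcal J}\bigl(|I\cap Q_J|-6L_J\bigr)^+.
\]
The \emph{synchronous family} $\mathcal S$ has a job of $\tau_i$ with the cell $[kP_i,kP_i+s_i)$ for every $i$ and every integer $0\le k<H/P_i$. The dispatcher uses two parameters:
\begin{align*}
\mu&=\text{the least positive integer with }\Delta(\mathcal S,I)\le\mu|I|\text{ for all }I,\\
\kappa&=\max_i\,\bigl|\{j\ge i: L_j<8s_i\}\bigr|.
\end{align*}
Both are at most $n$. For $\mu$ this holds because each point lies in at most $n$ cells of $\mathcal S$.

\begin{lemma}
\label{lem:parameters}
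$\mu\le12m^*$ and $\kappa\le21m^*$.
\end{lemma}
\begin{proof}
For each job of $\mathcal S$, with cell $Q=[kP_i,kP_i+s_i)$, release a job of $\tau_i$ at time $kP_i/6$. Its window contains the scaled interval $Q/6$, since $s_i<6D_i$. The jobs with a fixed residue of $k$ modulo $12$ form a legal sequence, since $12P_i/6>T_i$. Apply~\eqref{eq:necessary} to each of these twelve sequences and the set $I/6$. Adding the inequalities and multiplying by $6$ gives $\Delta(\mathcal S,I)\le12m^*|I|$.

For $\kappa$, fix $i$ and let $s=s_i$. Release at time $0$ one job of every $\tau_j$ with $j\ge i$ and $L_j<8s$. All these tasks have $D_j>s/6$. A job with $D_j>16s$ runs for more than $8s$ during $[0,16s)$, so there are at most $2m^*$ such jobs. A job with $D_j\in(t/2,t]$ runs for more than $3t/8$ during $[0,t)$, so there are at most $\frac83m^*$ such jobs for each $t$. The seven values $t=s/4,s/2,\dots,16s$ cover all $D_j\in(s/6,16s]$. Hence $\kappa\le(2+\frac{56}3)m^*\le21m^*$.
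\end{proof}

The next lemma shows that the synchronous family is the worst case. The proof uses compression, a standard technique from extremal set theory.

\begin{lemma}
\label{lem:worst}
Every family $\mathcal J$ satisfies $\Delta(\mathcal J,I)\le\mu|I|$ for all $I$. Consequently, for every cell $Q$,
\begin{equation}
\label{eq:volume}
\sum_{J\in\mathcal J:\ Q_J\subseteq Q}s_J\le2\mu|Q|.
\end{equation}
\end{lemma}
\begin{proof}
Both sides of the first inequality are additive over the cells of length $H$. After a translation we may thus assume that $I$ and all cells lie in $[0,H)$.

Let $h$ be a power of two with $s_1\le h\le H$. For $A\subseteq[0,h)$ we define $\widehat A\subseteq[0,h)$ recursively. If $h=s_1$, then $\widehat A=A$. Otherwise, let $A_0,A_1\subseteq[0,h/2)$ be the parts of $A$ in the two halves of $[0,h)$, the second one translated by $-h/2$, and put
\[
\widehat A=\bigl(\widehat A_0\cup\widehat A_1\bigr)\ \cup\ \bigl(h/2+(\widehat A_0\cap\widehat A_1)\bigr).
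\]
By induction, $|\widehat A|=|A|$. Fix a task $\tau_i$. For $h\ge s_i$,
\begin{equation}
\label{eq:first}
|\widehat A\cap[0,s_i)|\ge|A\cap Q|\quad\text{for every cell }Q\subseteq[0,h)\text{ of length }s_i.
\end{equation}
This is an equality for $h=s_i$. For larger $h$ it follows by induction, because $\widehat A$ contains $\widehat A_0$ and $\widehat A_1$.

Let $\varphi(x)=(x-6L_i)^+$. For $h\ge P_i$ we define two sums over the blocks of $\tau_i$ in $[0,h)$. In $y(A)$, a block contributes $\varphi(|A\cap Q|)$ for its first cell $Q$ of length $s_i$. In $w(A)$, it contributes the maximum of $\varphi(|A\cap Q|)$ over all its cells $Q$ of length $s_i$. We claim that $y(\widehat A)\ge w(A)$. For $h=P_i$ this follows from~\eqref{eq:first}. For $h>P_i$, induction gives
\[
y(\widehat A)=y(\widehat A_0\cup\widehat A_1)+y(\widehat A_0\cap\widehat A_1)
\ge y(\widehat A_0)+y(\widehat A_1)\ge w(A_0)+w(A_1)=w(A).
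\]
The first inequality holds cell by cell. Passing to the union and the intersection preserves the sum of the two lengths and does not decrease the larger one, and $\varphi$ is convex.

The jobs of $\tau_i$ contribute at most $w(I)$ to $\Delta(\mathcal J,I)$ and exactly $y(\widehat I)$ to $\Delta(\mathcal S,\widehat I)$. The set $\widehat I$ does not depend on $i$, so $\Delta(\mathcal J,I)\le\Delta(\mathcal S,\widehat I)\le\mu|I|$. Finally, \eqref{eq:volume} follows by taking $I=Q$ and using $s_J-6L_J\ge s_J/2$.
\end{proof}

We also need a recursive description of the load. Fix a family. Let $\mathcal J(Q,j)$ consist of its jobs that belong to $\tau_1,\dots,\tau_j$ and whose cells lie in $Q$. For an integer $k$, an index $0\le j\le n$, and a cell $Q$, where $|Q|\ge s_j$ if $j\ge1$, define
\[
F(Q,j,k)=\sup_{I\subseteq Q}\ \bigl(\Delta(\mathcal J(Q,j),I)-k|I|\bigr).
\]
Then $F(Q,0,k)=(-k)^+|Q|$. For $j\ge1$ there are three cases.
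\begin{itemize}
\item[(F1)] If $|Q|>s_j$ and $Q_0,Q_1$ are the halves of $Q$, then $F(Q,j,k)=F(Q_0,j,k)+F(Q_1,j,k)$.
\item[(F2)] If $|Q|=s_j$ and $\tau_j$ has no job with cell $Q$, then $F(Q,j,k)=F(Q,j-1,k)$.
\item[(F3)] If $|Q|=s_j$ and $\tau_j$ has a job with cell $Q$, then
\[
F(Q,j,k)=\max\{F(Q,j-1,k),\ F(Q,j-1,k-1)-6L_j\}.
\]
\end{itemize}
In (F1), every relevant cell lies in one half. In (F3), the additional job adds the term $\max\{0,|I|-6L_j\}$.

\begin{lemma}
\label{lem:compute}
The parameters $\mu$ and $\kappa$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
This is clear for $\kappa$. The number $\mu$ is the least $k\in\{1,\dots,n\}$ with $F([0,H),n,k)=0$ for the family $\mathcal S$. For a cell $Q\subseteq[0,H)$, let $v$ be the largest power of two, at most $H$, of which the left endpoint of $Q$ is an integer multiple. Consider a task with $s_i\le|Q|$. If $P_i\le|Q|$, its cells occur in $Q$ with period $P_i$, starting at the left endpoint. If $P_i>|Q|$, it has one cell in $Q$, at the left endpoint, when $P_i\le v$, and none otherwise.

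Thus $F(Q,j,k)$ depends on $Q$ only through the pair $(|Q|,v)$. The halves of $Q$ have the pairs $(|Q|/2,v)$ and $(|Q|/2,|Q|/2)$. Only values $-n\le k\le n$ are needed. So (F1)--(F3) form a dynamic program with $O(n^2\log^2(H/s_1))$ entries. Each entry lies in $[0,2nH]$ and is an integer combination of $s_1,L_1,\dots,L_n$, and therefore has polynomial encoding length.
\end{proof}

\section{Online Dispatching under Fixed-Priority Scheduling}
\label{sec:dispatcher}

\subsection{The Dispatcher}

The pool has $\kappa+21\mu$ processors. Tasks $\tau_i$ and $\tau_j$ with $i<j$ are in \emph{conflict} if $L_j<8s_i$. By~\eqref{eq:rounding}, any two tasks of the same size are in conflict, and each task is in conflict with at most $\kappa-1$ tasks of larger index. Algorithm~\ref{alg:dispatch} combines three mechanisms.

\begin{itemize}
\item \emph{Reservations.} At the start of every cell of length $s_i$, task $\tau_i$ reserves a processor $\res(i)$, whether or not it will release a job in that cell. Tasks in conflict reserve different processors. A job therefore never finds its processor occupied by a higher-priority job that is long compared with its own laxity.
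\item \emph{Counters.} A processor $p$ has a counter $z_s(p)$ for each size $s$. When $p$ receives a job of size $s$, the counter is set to $10\mu$. Further releases of size $s$ count it down, and $p$ can be reserved for that size again only when the counter is zero.
\item \emph{Vetoes.} Each job $J$ has accounts $a_J(0),a_J(1),\dots$. When a much smaller job is released, $J$ either \emph{pays} for it by charging one account, or \emph{vetoes} it. A veto does not affect where the new job runs. It only stops the countdown on the processor of $J$ for this one release.
\end{itemize}

All counters and accounts start at zero. At any instant, reservations are made before releases are handled. Simultaneous releases are handled one at a time, and ``earlier'' and ``after'' refer to this order.

\begin{algorithm}[t]
\caption{Dispatcher for one pool}
\label{alg:dispatch}
\begin{algorithmic}[1]
\item[] \textbf{At every time $t$ that is a multiple of $s_1$:}
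\FOR{each $i$ such that $t$ is a multiple of $s_i$, in decreasing order of $i$}
\STATE $\res(i)\leftarrow$ the first processor $p$ with $z_{s_i}(p)=0$ and $p\ne\res(j)$ for all $j>i$ such that $\tau_j$ is in conflict with $\tau_i$; \label{line:reserve}
\ENDFOR
\item[] \textbf{When $\tau_i$ releases a job $Y$, with $s=s_i$:}
\STATE assign $Y$ to processor $\res(i)$; \ $c\leftarrow0$;
\FOR{each earlier job $J$ with $r_Y\in Q_J$ and $8s\le L_J$, in increasing order of task index} \label{line:ask}
\IF{$a_J(c)<12L_J$}
\STATE $a_J(c)\leftarrow a_J(c)+s$; \quad ($J$ \emph{pays} for $Y$)
\ELSE
\STATE $c\leftarrow c+1$; \quad ($J$ \emph{vetoes} $Y$)
\ENDIF
\ENDFOR
\STATE $z_s(p)\leftarrow(z_s(p)-1)^+$ for every processor $p$ to which no job that vetoed $Y$ is assigned; \label{line:count}
\STATE $z_s(\res(i))\leftarrow10\mu$;
\end{algorithmic}
\end{algorithm}

The loop in line~\ref{line:ask} visits at most one job of each task. Every visited job $J$ has $s_J>s_Y$ and hence $Q_Y\subseteq Q_J$. Payments and vetoes depend only on the releases and not on the chosen processors. We may therefore analyze them before showing that line~\ref{line:reserve} always finds a processor.

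\subsection{The Number of Vetoes}

\begin{lemma}
\label{lem:veto}
Every job receives fewer than $2\mu$ vetoes. The jobs for which a job $J$ pays have total size at most $\frac{97}4\mu L_J$.
\end{lemma}
\begin{proof}
Let $F$ refer to the family of all jobs of the pool. For $k\ge0$, let $E(Q,j,k)$ be the total size of the jobs $Y$, of any task, that have $Q_Y\subseteq Q$ and receive at least $k$ vetoes from jobs of $\tau_1,\dots,\tau_j$. We prove
\begin{equation}
\label{eq:compare}
E(Q,j,k)\le2F(Q,j,k-\mu)
\end{equation}
wherever the right-hand side is defined. The induction is on $j$ and, for fixed $j$, on $|Q|$.

For $k=0$, the left-hand side is at most $2\mu|Q|$ by~\eqref{eq:volume}, and the choice $I=Q$ shows $F(Q,j,-\mu)\ge\mu|Q|$. For $k\ge1$ and $j=0$, the left-hand side is zero, while $F\ge0$ always holds. So let $k,j\ge1$.

Suppose that $|Q|>s_j$. Every counted job is vetoed by a job of size at most $s_j$, so its cell lies in one half of $Q$. Thus $E$ is additive over the halves, and~\eqref{eq:compare} follows from (F1). If $|Q|=s_j$ and $\tau_j$ has no job with cell $Q$, then $E(Q,j,k)=E(Q,j-1,k)$, and~\eqref{eq:compare} follows from (F2).

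In the remaining case, $\tau_j$ has a job $J$ with $Q_J=Q$. No other job of $\tau_j$ can veto a job whose cell lies in $Q$. We claim that
\begin{equation}
\label{eq:Erec}
E(Q,j,k)\le\max\{E(Q,j-1,k),\ E(Q,j-1,k-1)-12L_j\}.
\end{equation}
When $J$ is visited for a job $Y$, the value of $c$ is the number of vetoes that $Y$ has received from $\tau_1,\dots,\tau_{j-1}$. If $J$ never vetoes while $c=k-1$, then $E(Q,j,k)=E(Q,j-1,k)$. Otherwise $a_J(k-1)$ has reached $12L_j$. The jobs charged to this account have total size at least $12L_j$. They are counted in $E(Q,j-1,k-1)$ but not in $E(Q,j,k)$. Moreover, every job counted in $E(Q,j,k)$ is counted in $E(Q,j-1,k-1)$. This proves~\eqref{eq:Erec}. The induction hypothesis and (F3) now give
\[
E(Q,j,k)\le2\max\{F(Q,j-1,k-\mu),\ F(Q,j-1,k-\mu-1)-6L_j\}=2F(Q,j,k-\mu).
\]

For each cell $Q$ of length $H$, Lemma~\ref{lem:worst} gives $F(Q,n,\mu)=0$. By~\eqref{eq:compare}, $E(Q,n,2\mu)=0$, which is the first statement. Hence a job $J$ uses only the accounts $0,\dots,2\mu-1$. An account is charged only while it is below $12L_J$, and each charge is at most $L_J/8$. The total is at most $2\mu(12+\frac18)L_J=\frac{97}4\mu L_J$.
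\end{proof}

\subsection{Availability of Processors}

\begin{lemma}
\label{lem:available}
Line~\ref{line:reserve} of Algorithm~\ref{alg:dispatch} always finds a processor.
\end{lemma}
\begin{proof}
Conflicts exclude at most $\kappa-1$ processors. It remains to show that, for each size $s$, at most $21\mu$ counters $z_s(p)$ are positive at any time. This is clear if fewer than $15\mu$ jobs of size $s$ have been released.

Otherwise, consider the last $15\mu$ such jobs. At most $15\mu$ processors received one of them. Let $p$ be any other processor with $z_s(p)>0$. Its counter was at most $10\mu$ before these releases and has not been reset since. So line~\ref{line:count} skipped $p$ in more than $5\mu$ of them. By Lemma~\ref{lem:veto}, each release skips fewer than $2\mu$ processors. There are thus at most $15\mu\cdot2\mu/(5\mu)=6\mu$ such processors $p$.
\end{proof}

\subsection{Schedulability}

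\begin{lemma}
\label{lem:deadline}
If every processor of the pool uses preemptive fixed priorities in index order, then all jobs meet their deadlines.
\end{lemma}
\begin{proof}
We use induction on the task index and, within a task, on the release time. Let $J$ be a job of $\tau_j$ on processor $p$. By induction, the earlier jobs of $\tau_j$ finish by time $r_J$, and higher-priority jobs run only inside their windows. Say that a job $X$ \emph{interferes} if it belongs to a task $\tau_i$ with $i<j$, is assigned to $p$, and has $W_X\cap W_J\ne\emptyset$. It suffices to show that the interfering jobs need at most $L_j$ units of execution in total.

Whenever a task renews its reservation, all tasks of smaller index renew theirs right afterwards. Hence, at every release, tasks in conflict hold different reservations. This has two consequences. First, an interfering job $X$ has $Q_X\subseteq Q_J$, so $\res(j)=p$ when $X$ is released. Its task is therefore not in conflict with $\tau_j$, that is, $s_X\le L_j/8$. Second, two jobs of the same size on $p$ have different cells. Indeed, a task has at most one job per cell, and different tasks of the same size are in conflict.

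Fix a size $s\le L_j/8$. Let $X_1,\dots,X_{n_s}$ be the interfering jobs of size $s$ in order of release. Let $\pi_s$ be the number of jobs of size $s$ for which $J$ pays. We claim that
\begin{equation}
\label{eq:hits}
n_s\le2+\frac{\pi_s}{10\mu}.
\end{equation}
Assume $n_s\ge3$. The cell of $X_1$ meets $W_J$ and so ends after $r_J$. Therefore $X_2$ is released after $J$. Let $2\le b<n_s$. The counter $z_s(p)$ equals $10\mu$ just after the release of $X_b$. It equals zero at the start of the cell of $X_{b+1}$, when $p$ is reserved for that job. In between, at least $10\mu$ releases of jobs $Y$ of size $s$ decrease the counter.

Each such $Y$ is released after $J$ and within $Q_J$, and $8s\le L_j$. So $J$ is visited for $Y$. A veto by $J$ would have prevented the decrease, and hence $J$ pays for $Y$. Different values of $b$ give different jobs $Y$. Thus $\pi_s\ge10\mu(n_s-2)$, which proves~\eqref{eq:hits}.

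The powers of two up to $L_j/8$ sum to at most $L_j/4$. By~\eqref{eq:rounding}, \eqref{eq:hits}, and Lemma~\ref{lem:veto}, the execution time of the interfering jobs is at most
\[
\sum_{s\le L_j/8}\frac{n_s\,s}3
\le\frac13\Bigl(2\sum_{s\le L_j/8}s+\frac1{10\mu}\sum_s\pi_s\,s\Bigr)
\le\frac13\Bigl(\frac12+\frac{97}{40}\Bigr)L_j=\frac{39}{40}L_j.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Let ${\bf T}$ be a set of $N$ independent sporadic tasks with arbitrary deadlines and $C_i\le\min\{D_i,T_i\}$. In polynomial time, one can compute a number $M\le566\,m^*$ and a deterministic online dispatcher for $M$ identical unit-speed processors with the following properties.
\begin{enumerate}
\item Each job runs only on the processor to which it is assigned at its release.
\item Each processor uses preemptive fixed priorities, ordered by $\min\{D_i,T_i\}$.
\item In every legal sequence, each job of $\tau_i$ finishes within $\min\{D_i,T_i\}$ of its release.
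\item The dispatcher acts only at releases, with $O(N^2)$ arithmetic operations per release.
\end{enumerate}
\end{theorem}
\begin{proof}
Partition the loose and heavy tasks by Lemma~\ref{lem:easy}. Compute $\kappa$ and $\mu$ for the tight tasks by Lemma~\ref{lem:compute}, and run Algorithm~\ref{alg:dispatch} in both pools. The first three properties follow from Lemmas~\ref{lem:easy}, \ref{lem:grids}, \ref{lem:available}, and~\ref{lem:deadline}. By Lemma~\ref{lem:parameters},
\[
M\le20m^*+2(\kappa+21\mu)\le20m^*+2(21+252)m^*=566\,m^*.
\]

For the last property, we postpone reservations until they are needed. Just before handling a release of size $s$, the pool makes the missing reservations for the current cells of all tasks of size at least $s$, in decreasing index order. If the reservation of $\tau_j$ is still missing, no job of size $s_j$ has entered the pool since its current cell began. The counters $z_{s_j}$ are then unchanged, so the same processor is chosen as in Algorithm~\ref{alg:dispatch}. A pool has at most $22n$ processors. Each of the at most $n$ reservations thus takes $O(n)$ operations, and so does the release itself.
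\end{proof}

\section{Limits of Partitioned and Global Priority Scheduling}
\label{sec:limits}

Our dispatcher moves a task in response to the releases of other tasks. We now show that this is necessary. Call a dispatcher \emph{local} if the processor of each job is determined by ${\bf T}$, the job itself, and the release times of the job's own task. Task partitions are local. So are time tables and fixed cyclic job patterns, such as those in~\cite{DYGR}.

\begin{theorem}
\label{thm:local}
For every $N\ge2$, there is a set of $N$ constrained-deadline tasks with $m^*\le2$ for which every deterministic local dispatcher needs $N$ processors, whatever policy the processors use. In particular, every feasible task partition uses $N$ processors.
\end{theorem}
\begin{proof}
Let $K=2N^4$ and $\sigma=2N^2/K^2$. For $i=1,\dots,N$, set
\[
D_i=K^i,\qquad T_i=K^{i+1},\qquad C_i=(1-\sigma)D_i.
\]

{\bf Two processors suffice.} Schedule globally, always running the two pending jobs of smallest task index. Consider a job of $\tau_j$, and assume inductively that the jobs of higher priority and the earlier jobs of $\tau_j$ meet their deadlines. The job waits only at times that lie in windows of two tasks $\tau_i$ and $\tau_{i'}$ with $i<i'<j$. An interval whose length $x$ is a positive multiple of $T_i$ meets at most $x/T_i+1\le2x/T_i$ windows of $\tau_i$. Within the window of our job, the pair $i,i'$ therefore accounts for at most
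\[
\frac{2D_j}{T_{i'}}\cdot\frac{2D_{i'}}{T_i}\cdot D_i=\frac{4D_j}{K^2}
\]
time units. There are fewer than $N^2/2$ pairs, so the job waits for at most $\sigma D_j=L_j$.

{\bf Local dispatchers fail.} Let $Z=K^{N+1}$. For a \emph{phase} $\phi\in\{0,\dots,K-1\}$, let $\tau_i$ release jobs at all times $\phi D_i+kT_i$ in $[0,Z)$, where $k$ is an integer. Each $t\in[0,Z)$ lies in a window of $\tau_i$ for exactly one phase. Let $f_i(t)$ be the processor assigned to the corresponding job when $\tau_i$ uses that phase. This is well defined because the dispatcher is local.

Suppose that there are fewer than $N$ processors. For every $t$, two of the values $f_i(t)$ coincide. Hence some pair $i<j$ has $f_i=f_j$ on a set of length greater than $2Z/N^2$. Divide this set according to the $K^2$ pairs of phases of $\tau_i$ and $\tau_j$. For one pair of phases, windows of the two tasks on a common processor overlap for more than $2Z/(N^2K^2)$ time units. At each such time, one of the two jobs is not running. However, the total laxity of all jobs of the two tasks is
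\[
\frac{2\sigma Z}K=\frac{4N^2Z}{K^3}=\frac{2Z}{N^2K^2}.
\]
So a deadline is missed when all jobs need their full execution times.
\end{proof}

Free migration under a global priority rule does not give a constant factor either. For EDF this is the effect found by Dhall and Liu~\cite{DL78}. The next theorem shows that no choice of fixed task priorities avoids the problem. Here a global scheduler always runs the pending jobs of highest priority, as many as there are processors.

\begin{theorem}
\label{thm:global}
For every even $N$, there is a set of $N$ constrained-deadline tasks that can be partitioned onto two EDF processors, but for which global fixed-priority scheduling needs more than $N/2$ processors under every priority order.
\end{theorem}
\begin{proof}
Let $q=N/2$ and $K=2^{q+2}$. For $b=1,\dots,q$, create
\begin{itemize}
\item a \emph{short} task with $C=2^{b-1}$, $D=2^b$, and $T=2^q$, and
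\item a \emph{long} task with $C=K^b-2K^{b-1}$, $D=K^b$, and $T=K^q$.
\end{itemize}
Each group has a common period, and its first $b$ execution times sum to at most its $b$-th deadline. Its demand bound function is therefore at most $t$ at every time $t$, so the group is feasible on one EDF processor~\cite{BMR90}.

Now take at most $q$ processors and release all tasks periodically from time $0$. The $q$ long jobs are pending throughout $[0,2^q)$, since each needs at least $K-2$ time units. If a short task has the lowest priority, its first job does not run before its deadline. If the $b$-th long task has the lowest priority, its first job waits during every interval $[k2^q,k2^q+1)$, because $q$ short jobs are pending there. Within its window this amounts to $K^b/2^q=4K^{b-1}$ time units, which exceeds its laxity $2K^{b-1}$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

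When processors cannot be made faster, keeping every sporadic task on one processor can cost a factor of $N/2$. Allowing a task to change processors between jobs reduces the loss to a constant, even with fixed priorities and without knowledge of future releases. Our algorithm does not produce a task partition, so Theorem~\ref{thm:main} is not an approximation result for the partitioned packing problem of~\cite{CBCB}. By Theorem~\ref{thm:local}, no partitioning algorithm can have its guarantee.

We have not optimized the factor $566$, which is too large for practical use. As in~\cite[Section~5]{CBCB}, no polynomial-time algorithm can guarantee $m^*\le M<2m^*$ unless $\mathcal P=\mathcal{NP}$, since it would decide uniprocessor feasibility. The best possible factor remains open. Our dispatcher may also move a tight task after every job, and it would be useful to know how the number of processors grows if such moves must be rare.

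\end{document}
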